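\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{Existence and nonexistence of convex gradient flows in uniformly convex and uniformly smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a uniformly convex and uniformly smooth Banach space with duality mapping $J$. We ask whether the minimal-norm selection of a convex subdifferential generates a flow, that is, whether $Ju'+\partial f(u)\ni0$ is solvable without a compactness assumption. On every infinite-dimensional $L^p$ space with $1<p<\infty$, $p\ne2$, the answer is negative. There is a Lipschitz convex $C^1$ function for which no solution starts from a generic point, and a proper lower semicontinuous convex function for which there is no solution at all. If $X$ has Kalton's property (M) and its weakly null sequences obey the parallelogram law in the limit, then a solution starts from every point of $\dom f$. For time-dependent convex functions with bounded continuous gradient, these two conditions on $X$ are necessary and sufficient for solutions always to exist.
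\end{abstract}

\section{Introduction}

In a Hilbert space, the minimal-norm selection $A^\circ$ of a maximal monotone operator $A$ plays two roles. It determines $A$, and $-A^\circ$ is the velocity field of a semigroup. Both facts belong to the theory of K\=omura and Brezis \cite{Ko,Br}, and neither needs compactness.

The first role persists in Banach spaces. Hantoute and Nguyen \cite{HN} described the values of $A$ by its nearby values in Hilbert space, with the help of the semigroup. Nguyen and Khanh \cite{NK} replaced the semigroup by one resolvent step and recovered $A$ from $A^\circ$ when $X$ and $X^*$ are uniformly convex. Tran, Nguyen and Hien \cite[Corollary 4.2]{TNH} extended this to operators of type (D) on a class of spaces that need not be reflexive. Their key lemma \cite[Lemma 3.3]{TNH} identifies $A^\circ x$, through the duality mapping $J$, as the initial velocity of the resolvent step. It is natural to ask whether these steps add up to a flow. For $A=\partial f$ this is the problem
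\begin{equation}\label{GF}
Ju'(t)+\partial f(u(t))\ni0\quad\text{for a.e. }t,\qquad u(0)=x_0.
\end{equation}
Its solutions are the steepest descent curves of $f$, along which $-Ju'=(\partial f)^\circ u$; see \cite[Section 1.4]{AGS}.

The general existence theorems for \eqref{GF} outside Hilbert space, due to Colli and Visintin \cite{CV,Co}, Ambrosio, Gigli and Savar\'e \cite{AGS}, and Mielke, Rossi and Savar\'e \cite{MRS}, rest on compactness or weak closedness assumptions on $f$. Ohta and Sturm \cite{OS} showed that the contraction property, which replaces these assumptions in Hilbert space, fails for non-Euclidean norms; see also \cite{Oh}. Peano's theorem is false in infinite dimensions \cite{Yo,Go,HJ}, but those counterexamples concern general continuous vector fields. We know of no earlier result that decides whether convexity of $f$ suffices for \eqref{GF}, even in $\ell_p$.

We show that it does not. In every infinite-dimensional $L^p$ space with $1<p<\infty$, $p\neq2$, problem \eqref{GF} can fail to have a local solution for a Lipschitz convex $C^1$ function and a generic $x_0$. The same happens for norms arbitrarily close to a Hilbert norm. In the other direction, among uniformly convex and uniformly smooth spaces we single out a class, called Hilbertian at infinity, in which \eqref{GF} is solvable for every proper lower semicontinuous convex $f$ and every $x_0\in\dom f$. It contains spaces that are not isomorphic to a Hilbert space. When the function may depend on time, this class is exactly the one in which solutions always exist.

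Our counterexamples make the flow carry out a prescribed family of metric projections. Several ingredients have predecessors. Stiles \cite{St} observed that products of metric projections behave differently in non-Euclidean spaces of dimension at least three, and Baillon \cite{Bai} designed a convex function to make its flow follow a given route. Letting mass escape through infinitely many coordinates is the idea behind \cite{Yo,Go}. Pushing points along a closed ray in a noncompact convex set goes back to Klee \cite{Kl}.

Section \ref{s2} fixes notation and recalls known facts. Section \ref{s3} proves the existence result, Theorem \ref{T.ex}. Section \ref{s4} proves the characterization, Theorem \ref{T.char}. Section \ref{s5}, which depends only on Section \ref{s2}, constructs the time-independent counterexamples of Theorem \ref{T.Lp}.

\section{Preliminaries}\label{s2}

All Banach spaces below are real, \emph{uniformly convex and uniformly smooth}. We write $\mathbb B$ for the closed unit ball, $[x_n]$ for a closed linear span, and $t_+=\max\{t,0\}$. A \emph{solution} of a differential inclusion is an absolutely continuous curve satisfying it almost everywhere. A \emph{local solution} is one defined on $[0,T]$ for some $T>0$.

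The duality mapping $J=\nabla\frac12\|\cdot\|^2$ is an odd, positively homogeneous bijection of $X$ on $X^*$. It is uniformly continuous and uniformly monotone on bounded sets; see \cite{Ba}. Uniform convexity gives, for $R,\beta>0$, a number $\gamma>0$ such that
\begin{equation}\label{UC}
x,y\in R\mathbb B,\quad \tfrac12\|x+y\|\ge\max\{\|x\|,\|y\|\}-\gamma\quad\Longrightarrow\quad\|x-y\|\le\beta .
\end{equation}
For a nonempty closed convex set $K$, let $d_K$ be the distance to $K$ and $P_K$ the metric projection. Outside $K$, the function $d_K$ is $C^1$, with gradient $J(x-P_Kx)/d_K(x)$.

\begin{lemma}\label{L.dist}
Let $u:[a,b]\to X$ be absolutely continuous. Suppose that for a.e.\ $t$, $u'(t)$ is a nonnegative multiple of $P_Ku(t)-u(t)$. Then $(d_K\circ u)'=-\|u'\|$ a.e. If $u(b)\in K$, then $u(b)=P_Ku(a)$.
\end{lemma}
\begin{proof}
The gradient formula gives the identity where $u\notin K$, and both sides vanish a.e.\ where $u\in K$. It follows that $\|u(b)-u(a)\|\le d_K(u(a))$.
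\end{proof}

We use the following chain rule (\cite[Lemme 3.3]{Br}; for Banach spaces, \cite{Co}). Let $f$ be proper, lower semicontinuous and convex, $u\in W^{1,2}(0,T;X)$, $\xi\in L^2(0,T;X^*)$, and $\xi\in\partial f(u)$ a.e. Then $f\circ u$ is absolutely continuous on $[0,T]$, with derivative $\ip{\xi}{u'}$.

For a closed subspace $Y$ put
\[
Z_Y:=\{u\in X:\ Ju|_Y=0\}=P_Y^{-1}(0),\qquad Z_w:=Z_{\R w}.
\]
This set is stable under scalar multiplication, and $x-P_Yx\in Z_Y$ for all $x$. \emph{James' theorem} \cite{Ja} states that a space of dimension at least three in which every $Z_w$ is a linear subspace is a Hilbert space.

\begin{lemma}\label{L.three}
If $Z_w$ is not a linear subspace, then $w$ is a sum of three elements of $Z_w$.
\end{lemma}
\begin{proof}
Take $u^1,u^2\in Z_w$ with $P_{\R w}(u^1+u^2)=tw\ne0$. Then $u^3:=tw-u^1-u^2$ lies in $Z_w$. Divide by $t$.
\end{proof}

By the Bessaga--Pe\l czy\'nski principle \cite{AK}, a weakly null sequence bounded away from zero has a basic subsequence. Its coefficient functionals are uniformly bounded, and we extend them to $X$ without changing their norms.

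Finally, fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $\tilde X$ is uniformly convex and uniformly smooth, and
$\ip{J(x_n)_{\mathcal U}}{(y_n)_{\mathcal U}}=\lim_{\mathcal U}\ip{Jx_n}{y_n}$.
The weak limit along $\mathcal U$ is a contractive projection of $\tilde X$ on $X$. Denote its kernel by $N$, so that $\tilde X=X\oplus N$. If $X$ is infinite-dimensional, so is $N$. Finitely many scalar or weak limits along $\mathcal U$ are attained along a common subsequence, since bounded subsets of separable reflexive spaces are weakly metrizable.

\section{Existence of flows in Banach spaces which are Hilbertian at infinity}\label{s3}

This section introduces a geometric condition under which the resolvent scheme is compact for every convex function.

\begin{definition}\rm
We call $X$ \emph{Hilbertian at infinity} if, for every $x\in X$ and all weakly null sequences $(y_n)$, $(z_n)$,
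\begin{itemize}
\item[(a)] $\|y_n+z_n\|^2+\|y_n-z_n\|^2-2\|y_n\|^2-2\|z_n\|^2\to0$;
\item[(b)] $\|y_n\|-\|z_n\|\to0$ implies $\|x+y_n\|-\|x+z_n\|\to0$.
\end{itemize}
\end{definition}

Condition (b) is Kalton's property (M) \cite{Ka}. By passing to subsequences, (a) and (b) together are equivalent to
\begin{equation}\label{H}
\begin{gathered}
N\text{ is a Hilbert space, and for }x\in X,\ y\in N,\\
\|x+y\|\text{ depends only on }x\text{ and }\|y\|.
\end{gathered}
\end{equation}
The next lemma is our substitute for the symmetry of an inner product.

\begin{lemma}\label{L.sym}
Let $X$ be Hilbertian at infinity, $(z_n)$ weakly null and $(v_n)$ bounded. If $\limsup\ip{Jv_n}{z_n}\le0$, then $\limsup\ip{Jz_n}{v_n}\le0$. In particular, $(Jz_n)$ is weakly null.
\end{lemma}
\begin{proof}
Otherwise a subsequence gives $z\in N$ and $v=x+y\in X\oplus N$ with $\ip{Jz}{v}>0\ge\ip{Jv}{z}$. By \eqref{H}, $\|z+tx\|=\|z-tx\|$, so $\ip{Jz}{x}=0$. Thus $z$ and $y$ have positive inner product, and $\|y-tz\|<\|y\|$ for small $t>0$. The function $r\mapsto\|x+ry\|^2$ is even and strictly convex, so \eqref{H} yields $\|v-tz\|<\|v\|$. This forces $\ip{Jv}{z}>0$, a contradiction. For the last assertion, take $(v_n)$ constant.
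\end{proof}

\begin{theorem}\label{T.ex}
Let $X$ be uniformly convex, uniformly smooth and Hilbertian at infinity. Let $f$ be proper, lower semicontinuous and convex, and let $B:[0,T]\times X\to X^*$ be bounded, continuous, and monotone in its second variable. Then for all $g\in L^2(0,T;X^*)$ and $x_0\in\dom f$ the problem
\begin{equation}\label{P}
Ju'+\partial f(u)+B(t,u)\ni g,\qquad u(0)=x_0,
\end{equation}
has a solution $u\in W^{1,2}(0,T;X)$.
\end{theorem}
\begin{proof}
Subtracting an affine minorant and changing $g$, we may assume $f\ge0$. Let $h=T/n$ and $t_k=kh$. On $(t_{k-1},t_k]$ let $g_n$ be the mean of $g$, and put $G_n=g_n-B(t_{k-1},x_{k-1})$. Here $x_k$ is defined recursively as the minimizer of
\[
f(x)+\tfrac1{2h}\|x-x_{k-1}\|^2-\ip{G_n(t_k)}{x}.
\]
Let $u_n$ be the piecewise affine interpolant. On $(t_{k-1},t_k]$ put $\bar u_n=x_k$, $\underline u_n=x_{k-1}$ and $\underline t_n=t_{k-1}$. Then $\xi_n:=G_n-Ju_n'\in\partial f(\bar u_n)$, whence
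\begin{equation}\label{en}
f(x_k)+\int_0^{t_k}\|u_n'\|^2\le f(x_0)+\int_0^{t_k}\ip{G_n}{u_n'}.
\end{equation}
So $u_n'$ is bounded in $L^2$, $f(\bar u_n)$ is uniformly bounded, and $\bar u_n-u_n$ and $\underline u_n-u_n$ tend to zero uniformly. Along a subsequence, $u_n'\rightharpoonup u'$ and $Ju_n'\rightharpoonup\chi$ in $L^2$, where $u(0)=x_0$, and $g_n\to g$ in $L^2$ and a.e. For every $t$, the sequence $z_n(t):=u_n(t)-u(t)$ is weakly null, and $f(u(t))\le\liminf f(\bar u_n(t))<\infty$.

We claim that $z_n\to0$ uniformly. Fix $t$ outside a null set, and a subsequence along which $u_n'(t)$ is bounded. Then $\xi_n(t)$ is bounded too. Monotonicity of $B$ and the subgradient inequality give, at this $t$,
\[
\ip{Ju_n'}{z_n}\le\ip{g_n}{z_n}-\ip{B(\underline t_n,u)}{\underline u_n-u}+f(u)-f(\bar u_n)+o(1).
\]
The upper limit of the right side is at most zero. By Lemma \ref{L.sym}, for every $M$,
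\[
\ip{Jz_n}{u_n'}_+\,\mathbf 1_{\{\|u_n'\|\le M\}}\to0\quad\text{and}\quad\ip{Jz_n}{u'}\to0\qquad\text{a.e.}
\]
Also $\int_{\{\|u_n'\|>M\}}\|u_n'\|\le C/M$. Dominated convergence, followed by $M\to\infty$, shows that
\[
\tfrac12\sup_t\|z_n(t)\|^2\le\int_0^T\big(\ip{Jz_n}{u_n'}_++|\ip{Jz_n}{u'}|\big)\to0 .
\]

It follows that $G_n\to G:=g-B(\cdot,u)$ in $L^2$. The strong--weak closedness of $\partial f$ on $L^2$ gives $G-\chi\in\partial f(u)$ a.e. By \eqref{en} and the chain rule,
\[
\limsup\int_0^T\ip{Ju_n'}{u_n'}\le f(x_0)-f(u(T))+\int_0^T\ip{G}{u'}=\int_0^T\ip{\chi}{u'}.
\]
Since $J$ is maximal monotone on $L^2(0,T;X)$, this implies $\chi=Ju'$.
\end{proof}

\begin{remark}\rm
The theorem applies to $E\oplus_pH$, where $E$ is finite-dimensional, $H$ is a Hilbert space and $1<p<\infty$. It also applies to $(\sum_n\ell_{p_n}^{k_n})_{\ell_2}$ when $1<p_n<\infty$ and $p_n\to2$, because the tails of this sum satisfy the parallelogram law with vanishing relative error. If $k_n^{|1/p_n-1/2|}\to\infty$, this space is not isomorphic to a Hilbert space. \hfill$\Diamond$
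\end{remark}

\section{A characterization of Banach spaces which are Hilbertian at infinity}\label{s4}

We now prove a converse. In any other space, metric projections can imitate vector fields along infinitely many coordinates. We use this to turn a solution into an infinite decreasing sequence of positive integers.

\begin{lemma}\label{L.dich}
If $X$ is not Hilbertian at infinity, there are bounded sequences $(u_n^i)_n$, $i=1,2,3$, such that $w_n:=u_n^1+u_n^2+u_n^3$ is weakly null, $\|w_n\|\to1$, and $\ip{Ju_n^i}{w_n}\to0$ for each $i$.
\end{lemma}
\begin{proof}
By Lemma \ref{L.three} in $\tilde X$, it suffices to derive \eqref{H} from the assumption that $Z_w\subset\tilde X$ is linear for every $w\in N$. We may assume $N\ne\{0\}$. James' theorem shows that $N$ is a Hilbert space.

Fix $x\in X$ and let $z_0$ minimize $\|x+z\|$ over $z\in N$. Then $x+z_0\in Z_w$ for all $w\in N$. If $z,w\in N$ are orthogonal, then $z\in Z_w$, so $x+z_0+z\in Z_w$. Hence the derivative of $z\mapsto\|x+z_0+z\|^2$ vanishes along the spheres of $N$, and this function depends only on $\|z\|$.

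It remains to show that $z_0=0$. Write $z_0=(y_n)_{\mathcal U}$, and choose a weakly null subsequence $(y_k')$ with $\|x+y_k'\|\to\|x+z_0\|$. Choose $k(n)\ge n$ with $|\ip{Jy_n}{y'_{k(n)}}|\le1/n$. Then $z_1=(y'_{k(n)})_{\mathcal U}\in N$ is also a minimizer. So $z_1=z_0$, and $\|z_0\|^2=\ip{Jz_0}{z_1}=0$.
\end{proof}

\begin{lemma}\label{L.Y}
If $X$ is not Hilbertian at infinity, there are a closed subspace $Y$, a normalized basic sequence $(e_n)$ with $Y_0:=[e_n]\subsetneq Y$, and $c>0$, such that each $e_n$ is a sum of six elements of $Z_Y\cap c\mathbb B$.
\end{lemma}
\begin{proof}
In Lemma \ref{L.dich} we may assume that $(w_n)$ is basic, with coefficient functionals of norm at most $b$, and that $Ju_n^i\rightharpoonup a^i$. Given $\eta>0$, pass inductively to a subsequence such that, for $i=1,2,3$,
\begin{gather*}
|\ip{a^i}{w_n}|\le\eta2^{-n-1},\qquad |\ip{Ju_m^i}{w_n}|\le\eta2^{-n}\quad(m\le n),\\
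|\ip{Ju_m^i-a^i}{w_n}|\le\eta2^{-n-1}\quad(m>n).
\end{gather*}
Every $Ju_m^i$ then has norm at most $b\eta$ on $Y:=[w_n]$. For $u=u_m^i$ and $y=P_Yu$ we get
\[
\ip{Ju-J(u-y)}{y}=\ip{Ju}{y}\le2b\eta\|u\|.
\]
By uniform monotonicity, $\|y\|\le1/(12b)$ if $\eta$ was chosen small enough.

The vector $\tilde w_n:=\sum_i(u_n^i-P_Yu_n^i)$ lies in $Y$ and is a sum of three uniformly bounded elements of $Z_Y$. Moreover $\|\tilde w_n-\tilde w_m\|\ge1/(2b)$ for $m\ne n$. Pass to a weakly convergent subsequence of $(\tilde w_n)$. Take a basic subsequence of $(\tilde w_{2n}-\tilde w_{2n+1})$, discard its first term, and normalize.
\end{proof}

Fix these $Y$, $Y_0$ and $c$. The next lemma shows that one projection can displace all points of a sphere of $Y$ in prescribed directions of $Z_Y$.

\begin{lemma}\label{L.loc}
Let $a:Y\to Z_Y$ and $h:Y\to X$ be bounded and uniformly continuous, and let $L,\beta>0$. There are $\gamma,\eps_0>0$ with the following property. Let $\Sigma$ be a sphere of $Y$ with radius in $[L/2,L]$, let $0<\eps<\eps_0$, and put
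\[
K=\overline{\operatorname{co}}\{y+\eps h(y)+\eps a(y):y\in\Sigma\}.
\]
If $y_0\in\Sigma$ and $\|x-y_0-\eps h(y_0)\|\le\gamma\eps$, then
\[
\|P_Kx-y_0-\eps h(y_0)-\eps a(y_0)\|\le\beta\eps .
\]
\end{lemma}
\begin{proof}
Put $H=h+a$ and $D=\|a(y_0)\|$. Let $a^*=Ja(y_0)/D$, or $a^*=0$ if $D=0$. Let $b^*\in X^*$ be the norming functional of the radius of $\Sigma$ ending at $y_0$. Given $\gamma>0$, uniform continuity of $H$ and uniform convexity provide $M$, independent of $\Sigma$ and $y_0$, such that
\[
\|H(y)-H(y_0)\|\le\gamma+M\ip{b^*}{y_0-y}\qquad(y\in\Sigma).
\]
Since $a^*$ vanishes on $Y$, we obtain for $y\in\Sigma$
\[
\ip{a^*-\eps Mb^*}{\,y+\eps H(y)-y_0-\eps h(y_0)}\ge\eps(D-\gamma)-O(\eps^2),
\]
with a uniform remainder. Hence $d_K(x)\ge\eps(D-3\gamma)$ for small $\eps$. The point $x'=y_0+\eps H(y_0)\in K$ satisfies $\|x'-x\|\le\eps(D+\gamma)$, and the midpoint of $x'$ and $P_Kx$ lies in $K$. If $\gamma$ is small, \eqref{UC} applied to $(x'-x)/\eps$ and $(P_Kx-x)/\eps$ gives the conclusion.
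\end{proof}

A \emph{move} is a pair $(K,\ell)$, where $K$ is a nonempty closed convex set and $\ell>0$ is called its \emph{length}. We say that it takes $x$ to $x'$ if
\begin{equation}\label{move}
\|x'-x\|\le2\ell,\qquad\text{and }x'=P_Kx\text{ whenever }d_K(x)\le\ell .
\end{equation}

\begin{proposition}\label{P.flow}
Let $a_1,\dots,a_m:Y\to Z_Y\cap c\mathbb B$ be uniformly continuous, and suppose that $F=a_1+\dots+a_m$ takes its values in $Y_0$. Given $\tau,\delta,R>0$, there are an integer $n$ and a finite sequence of moves, of total length at most $(mc+1)\tau$, with the following property. Starting from any $x\in Y_0\cap R\mathbb B$, the moves lead through points $y_0,\dots,y_n\in Y$, ending at $y_n$, such that
\begin{equation}\label{euler}
\Big\|y_k-x-\frac\tau n\sum_{l<k}F(y_l)\Big\|\le\delta\qquad(0\le k\le n).
\end{equation}
\end{proposition}
\begin{proof}
We keep the state on large spheres that are almost parallel to $Y_0$. Let $M=mc$, and choose a unit vector $v\in Y\cap Z_{Y_0}$. Choose $\kappa>0$ so small that
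\[
\kappa R+(2M+3+m)\kappa\tau\le\min\{\delta,1,\tau\}.
\]
For large $L\ge2$, the gradient of $\nu(y):=\|y+Lv\|$ is within $\kappa$ of $Jv$ on $(R+M\tau+1)\mathbb B$. On this ball $\nu$ is therefore $\kappa$-Lipschitz in the directions of $Y_0$. Put $\eps=\tau/n$ and $r_k=L-(M+1)\kappa\eps k\in[L/2,L]$. Let $D_k=\{y\in Y:\nu(y)\le r_k\}$, and let $\Sigma_k$ be its boundary sphere.

Since $L\le\nu(x)\le L+\kappa R$, the move $(D_0,\kappa R)$ takes $x$ to some $y_0\in\Sigma_0$. Suppose we have reached $y_k\in\Sigma_k$. Apply Lemma \ref{L.loc} on $\Sigma_k$ with $a=a_i$ and $h=a_1+\dots+a_{i-1}$, for $i=1,\dots,m$. Choose the accuracies backwards from $i=m$, all at most $\kappa$, and then choose $n$ large. These choices do not depend on $k$ or $x$. We obtain $m$ moves of length $(c+\kappa)\eps$ that take $y_k$ to a point $y'$ with
\[
\|y'-y_k-\eps F(y_k)\|\le\kappa\eps .
\]
The last of the $m$ sets lies in $Y$, so $y'\in Y$. Also $|\nu(y')-r_k|\le(M+1)\kappa\eps$. Hence the move $(D_{k+1},2(M+1)\kappa\eps)$ projects $y'$ to some $y_{k+1}\in\Sigma_{k+1}$.

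The accumulated error is at most $\kappa R+(2M+3)\kappa\tau$. This proves \eqref{euler}, and shows inductively that the segments $[y_k,y_k+\eps F(y_k)]$ lie in the ball used above. The total length is $M\tau+\kappa R+(2M+2+m)\kappa\tau\le(M+1)\tau$.
\end{proof}

\begin{theorem}\label{T.char}
For a uniformly convex and uniformly smooth Banach space $X$ the following are equivalent.
\begin{itemize}
\item[(i)] $X$ is Hilbertian at infinity.
\item[(ii)] Problem \eqref{P} has a solution for all $T,f,B,g,x_0$ as in Theorem \ref{T.ex}.
\item[(iii)] Whenever $\varphi:[0,1]\times X\to\R$ is convex and $C^1$ in $x$, and $\nabla_x\varphi$ is bounded and jointly continuous, the problem
\begin{equation}\label{TD}
Ju'+\nabla_x\varphi(t,u)=0,\qquad u(0)=0,
\end{equation}
has a local solution.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{T.ex} gives (i)$\Rightarrow$(ii), and (iii) is a special case of (ii). Assume that (i) fails. We construct $\varphi$ violating (iii).

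\emph{Step 1: from moves to a function.} Let $(K_\alpha,\ell_\alpha)$ be a countably infinite, totally ordered family of moves with $\sum\ell_\alpha<\infty$. Choose $\tau_\alpha>0$ with $\sum\tau_\alpha=1$ and $\ell_\alpha/\tau_\alpha\to0$. Lay out intervals $I_\alpha\subset[0,1]$ of length $\tau_\alpha$ in the given order. Take continuous $\lambda_\alpha$, supported in $I_\alpha$, with $0\le\lambda_\alpha\le4\ell_\alpha/\tau_\alpha$ and $\int\lambda_\alpha=2\ell_\alpha$. Put
\[
\varphi(t,x)=\sum_\alpha\lambda_\alpha(t)\int_0^{d_{K_\alpha}(x)}\min\{1,\sqrt{r/\ell_\alpha}\}\,dr .
\]
The series of gradients converges uniformly, so $\varphi$ is as in (iii). If $u$ solves \eqref{TD}, then by Lemma \ref{L.dist} the function $d=d_{K_\alpha}(u)$ satisfies, on $I_\alpha$,
\[
d'=-\|u'\|=-\lambda_\alpha\min\{1,\sqrt{d/\ell_\alpha}\}.
\]
Integrating, we see that the values of $u$ at the two ends of $I_\alpha$ are related by \eqref{move}. Thus $u$ performs the moves in order.

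\emph{Step 2: the vector fields.} Relabel the sequence of Lemma \ref{L.Y} as $(e_{j,n})_{j,n\ge1}$. Write $y_{j,n}$ for the coordinates of $y$, so that $|y_{j,n}|\le b\|y\|$ for some $b\ge1$. Put
\[
Y_j=[e_{j,n}]_{n\ge1},\qquad C=12c+1,\qquad r_j=(120Cb)^{-j}.
\]
Fix $0<c_1<c_2<\dots<1/4$. Let $\psi_n:\R\to[0,1]$ be Lipschitz, equal to $0$ on $(-\infty,c_n]$ and to $1$ on $[c_{n+1},\infty)$. Let $\psi$ be such a function for the levels $1/8$ and $1/4$.

Fix $j$. For $y\in Y$ define $A_0(y)=1$ and
\[
A_n(y)=\psi_n\Big(\sup_{m\ge n}|y_{j+1,m}|/r_{j+1}\Big),\qquad T_n=A_{n-1}-A_n\qquad(n\ge1).
\]
Each $T_n$ is Lipschitz. If $A_n(y)<1$, then $A_{n+1}(y)=0$. If $x\in Y_{j+1}$, its coordinates tend to zero, so $A_n(x)=0$ for large $n$. Consequently, for $x\in Y_{j+1}$:
\begin{itemize}
\item[(T1)] the numbers $T_n(x)$ are nonnegative, have sum $1$, and vanish outside two consecutive indices;
\item[(T2)] if $|x_{j+1,m}|\ge r_{j+1}/4$, then $T_n(x)=0$ for all $n\le m$.
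\end{itemize}
For $k\ge1$ put $t_k=10^{1-k}r_j$ and
\[
\phi^k_n(y)=\begin{cases}\psi(T_n(y)),&n\le k,\\ \psi(y_{j,n}/t_{k+1}),&n>k,\end{cases}
\]
\[
F_k(y)=\sum_n\Big(\phi_n^k(y)-\sup\{\phi^k_m(y):m\ne n,\ m-n\text{ even}\}\Big)_+e_{j,n}.
\]
At most one even and one odd coefficient of $F_k(y)$ are nonzero. For fixed $k$, the coefficients take values in $[0,1]$ and have a common Lipschitz constant. Separating the two parities and using Lemma \ref{L.Y}, we write $F_k$ as a sum of twelve Lipschitz maps $Y\to Z_Y\cap c\mathbb B$.

Choose $\delta_k>0$ so that $E_k:=2\sum_{l\ge k}\delta_l$ satisfies
\begin{equation}\label{err}
bE_k\le t_{k+1}/8,\qquad \operatorname{Lip}(T_n)E_k\le1/8\quad(n\le k).
\end{equation}

\emph{Step 3: the moves.} They are grouped in stages, performed in the order $j=\dots,3,2,1$. Stage $j$ consists of rounds, in the order $k=\dots,3,2,1$, followed by the move $(Y_j,20Cr_j)$. Round $k$ consists of the moves of Proposition \ref{P.flow} for $F_k$, $\tau=t_k$, $\delta=\delta_k$ and $R=60C$, followed by the move $(Y_0,4Ct_k)$. Round $k$ has length at most $5Ct_k$. The rounds of stage $j$ have total length at most $6Cr_j$, and the whole stage at most $26Cr_j$.

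Suppose that $u$ is a local solution of \eqref{TD} for the resulting $\varphi$. It performs all stages $j\ge j_0$, for some $j_0$. Summing the lengths, we find that $\|u\|\le60Cr_j$ throughout stage $j$, and $\|u\|\le20Cr_j$ before its last move. So stage $j$ ends with an exact projection, at a point $x^j\in Y_j$.

Stage $j$ therefore starts at $x:=x^{j+1}\in Y_0$. Before the last move of round $k$, the distance from $x$ is at most $2Ct_k+10C\sum_{l>k}t_l\le4Ct_k$. Hence every round ends in $Y_0$, and so every round starts in $Y_0$. Thus \eqref{euler} holds in each round, and the last move of round $k$ displaces the state by at most $\delta_k$. By continuity of $u$ at the start of the stage, each point $y=y_l$ of round $k$, as well as the end point of that round, satisfies
\begin{equation}\label{S}
\|y-x-S\|\le E_k .
\end{equation}
Here $S\in Y_j$ is the sum of all earlier increments $\frac\tau nF(y_l)$ from \eqref{euler} within stage $j$.

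\emph{Step 4: the contradiction.} The functions $T_n$ do not depend on the coordinates in $Y_j$. By \eqref{err} and \eqref{S}, in round $k$ we have $|T_n(y)-T_n(x)|\le1/8$ for $n\le k$, and $|y_{j,n}-S_{j,n}|\le t_{k+1}/8$ for all $n$.

Suppose $T_n(x)=0$. Then $\phi_n^k(y)=0$ in all rounds $k\ge n$. By induction over the finitely many remaining points, $S_{j,n}=0$ and $\phi_n^k(y)=0$ in the rounds $k<n$ too. In view of (T1), the coefficients of $F_k(y)$ are thus exactly the numbers $\phi_n^k(y)$ at all points $y=y_l$ visited.

By (T1) there is $n$ with $T_n(x)\ge1/2$. For this $n$, $\phi^k_n(y)=1$ in all rounds $k\ge n$. By induction, $S_{j,n}\ge t_{k+1}$ and $\phi_n^k(y)=1$ in the rounds $k<n$. So $S_{j,n}\ge r_j$ after round $1$. The final projection on $Y_j$ displaces the state by at most $\|x\|+E_1$, whence
\[
x^j_{j,n}\ge r_j-2bE_1-60Cbr_{j+1}\ge r_j/4 .
\]
Therefore $n_j:=\max\{m:|x^j_{j,m}|\ge r_j/4\}$ is a well-defined positive integer for every $j\ge j_0$. By (T2), $n_j\ge n>n_{j+1}$ for all such $j$, which is impossible.
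\end{proof}

\section{Convex functions without gradient flows in $L^p$ spaces}\label{s5}

In $\ell_p$-sums one coordinate can act as a clock, and the dependence on time can be removed. Throughout this section $1<p<\infty$ and $q=p/(p-1)$. We let $E$ be a three-dimensional, smooth, strictly convex, non-Euclidean space, and put $V=\ell_p(E)$.

\begin{lemma}\label{L.sets}
There are $C>0$, $\theta\in(0,1)$ and nonempty closed convex sets $K_m\subset C\theta^m\mathbb B$ in $V$ such that no sequence satisfies $z_m=P_{K_m}z_{m+1}$ for all $m\ge1$.
\end{lemma}
\begin{proof}
By James' theorem and Lemma \ref{L.three}, some unit vector of $E$ has the form $e=u^1+u^2+u^3$ with $u^i\in Z_e$. For small $\eps>0$ put $v_i=e+\eps(u^1+\dots+u^i)$ and $L_i=\R v_i$, $0\le i\le3$. Then $L_0=L_3=\R e$, and
\[
P_{L_i}v_{i-1}=v_i-\eps P_{L_i}u^i=(1+o(\eps))v_i,
\]
because $P_{L_i}u^i\to P_{\R e}u^i=0$ as $\eps\to0$. Since $v_3=(1+\eps)e$, we can fix $\eps$ so that $P_{L_3}P_{L_2}P_{L_1}$ acts on $\R e$ as multiplication by some $\lambda>1$.

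Put $\mu_j=\lambda^{-j/3}$ and $\nu_j=\lambda^{-2j/3}$. Let $e_j\in V$ have $j$th coordinate $e$ and all other coordinates zero. Let $K_{5j},K_{5j-1},K_{5j-2},K_{5j-3}$ be the intersections of $16\mu_j\mathbb B$ with
\[
\{z:z(j)=\nu_je\},\qquad\ell_p(L_1),\qquad\ell_p(L_2),\qquad\ell_p(L_3),
\]
respectively, and let $K_{5j-4}=[e_n]_{n\ge j}\cap\mu_j\mathbb B$.

Suppose that $(z_m)$ exists, and put $y^j=z_{5j-4}$. Projections on the four displayed sets act coordinatewise. The ball $16\mu_j\mathbb B$ does not affect them here, since a projection on a subspace at most doubles the norm. Thus
\[
y^j=\omega_j(y^{j+1}+\nu_je_j),\qquad\omega_j=\min\{\lambda,\ \mu_j/\|y^{j+1}+\nu_je_j\|\}.
\]
If $\|y^j\|<\mu_j$, then $\omega_j=\lambda$ and $\|y^{j+1}\|<\mu_j/\lambda<\mu_{j+1}$. By induction, the $n$th coordinate of $y^j$ then has norm $\lambda^{n-j+1}\nu_n\to\infty$, which is absurd. Hence $\|y^j\|=\mu_j$ for all $j$. The part of $y^1$ beyond the $n$th coordinate now has norm
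\[
\omega_1\cdots\omega_n\,\mu_{n+1}=\mu_1\prod_{j=1}^n\big(1+(\nu_j/\mu_{j+1})^p\big)^{-1/p}.
\]
This has a positive limit, contradicting $y^1\in\ell_p(E)$.
\end{proof}

We now turn these sets into a barrier that a flow cannot cross.

\begin{lemma}\label{L.bar}
Let $I$ be a nondegenerate compact interval and $\eps>0$. There are $\rho>0$ and an $\eps$-Lipschitz convex $C^1$ function $G$ on $\R\oplus_pV$, with $G(0)=0$, for which no absolutely continuous curve $(s,z)$ on an interval $[0,T]$ satisfies all of the following: $s'>0$ a.e., $I\subset(s(0),s(T))$, $\|z(0)\|\le\rho$, and
\begin{equation}\label{zeq}
z'=-\beta s'\|\zeta\|^{q-2}J^{-1}\zeta,\qquad\zeta=\nabla_zG(s,z)+\mu Jz\qquad\text{a.e.},
\end{equation}
where $\beta(t)\ge1$, $\mu(t)\ge0$, and $\mu(t)=0$ when $\|z(t)\|<\rho$.
\end{lemma}
\begin{proof}
Rescale the sets of Lemma \ref{L.sets} so that $K_m\subset r_m\mathbb B$, where $(r_m)$ is geometric and $\sum_{m\ge1} r_m\le1/4$. Put $K_0=\{0\}$, $\ell_0=1$, and $\ell_m=2\sum_{k\ge m}r_k$ for $m\ge1$. Let $I_0$ be the left half of $I$. Fill the right half, from left to right, with intervals $\dots,I_2,I_1$ of lengths $|I_m|=|I|/(2m(m+1))$. Put $\tau_m=|I_m|/3$.

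For $0<\rho\le1$ let $d_m=d_{\rho K_m}$. Choose smooth $\kappa_m:\R\to[0,3\rho]$, equal to $0$ on the middle third of $I_m$ and to $3\rho$ outside $I_m$, with $\int|\kappa_m''|\le C\rho/\tau_m$. Define $\omega_m$ by $\omega_m''=|\kappa_m''|$ and $\omega_m(0)=\omega_m'(0)=0$. Let
\[
\psi(t)=\int_0^{t_+}\min\{1,r^{(p-1)/2}\}\,dr,\qquad\sigma_m=\big(2\sqrt{\rho\ell_m}/\tau_m\big)^{p-1},
\]
and define, with the constant chosen so that $G(0)=0$,
\[
G(s,z)=\sum_{m\ge0}\sigma_m\big[\psi(d_m(z)-\kappa_m(s))+\omega_m(s)\big]+\text{const}.
\]
Each bracket is the supremum over $0\le a\le1$ of the convex functions $ad_m(z)+(\omega_m-a\kappa_m)(s)-\psi^*(a)$. It is $C^1$, because $\psi'(d_m-\kappa_m)$ vanishes where $d_m=0$. The Lipschitz constants of the terms have sum at most $C'\sum_m\sigma_m(1+\rho/\tau_m)$, which is finite and tends to zero with $\rho$. So $G$ has the required regularity for small $\rho$.

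Suppose that a curve as in the statement exists. While $\|z\|<2\rho$, the $m$th term contributes to $\nabla_zG$ only when $s\in I_m$. Until $s$ leaves $I_0$, the functional $\zeta$ is a nonnegative multiple of $Jz$, so $\|z\|\le\rho$.

Consider $s\in I_m$, where either $m=0$, or $m\ge1$ and $\|z\|<\rho$. Lemma \ref{L.dist} applies with $K=\rho K_m$, so $d_m(z)$ does not increase. On the middle third of $I_m$, as long as $0<d_m(z)\le1$, equation \eqref{zeq} gives
\[
\big(\sqrt{d_m(z)}\big)'\le-\tfrac12\sigma_m^{q-1}s'=-s'\sqrt{\rho\ell_m}/\tau_m .
\]
Therefore, if $d_m(z)\le\rho\ell_m$ when $s$ enters $I_m$, crossing $I_m$ replaces $z$ by $P_{\rho K_m}z$. In particular, $z=0$ at the midpoint of $I$.

After that time, $d_m(z)$ does not increase on $I_m$, and $d_m\le d_{m+1}+\rho(r_m+r_{m+1})$. Summing, and using continuity at the midpoint, we get $d_m(z)\le\rho\ell_m$ on $I_m$ for as long as $\|z\|<\rho$. This bound gives $\|z\|\le3\rho/4$, so it persists throughout $I$. The values of $z/\rho$ at the right endpoints of the intervals $I_m$ now contradict Lemma \ref{L.sets}.
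\end{proof}

A \emph{metric quotient map} is a linear map that sends the open unit ball onto the open unit ball.

\begin{theorem}\label{T.Lp}
Let $1<p<\infty$, and let $E$ be a three-dimensional, smooth, strictly convex, non-Euclidean space. Let $X$ be uniformly convex and uniformly smooth, with a metric quotient map onto $\ell_p(E)$.
\begin{itemize}
\item[(a)] There are a positive Lipschitz convex $C^1$ function $f$ on $X$ and a dense $G_\delta$ set $\Omega\ni0$ such that \eqref{GF} has no local solution for any $x_0\in\Omega$.
\item[(b)] There is a positive proper lower semicontinuous convex function on $X$ for which \eqref{GF} has no local solution for any $x_0\in X$.
\end{itemize}
\end{theorem}
\begin{proof}
There is a metric quotient map $Q$ from $X$ onto $X_0=\R\oplus_p\ell_p(V)$. We have $\partial(f\circ Q)=Q^*(\partial f)Q$, and $Q^*$ is an isometry. If $Ju'=-Q^*\xi$, then $\ip{-\xi}{Qu'}=\|\xi\|^2$ and $\|Qu'\|\le\|\xi\|$, so $J(Qu')=-\xi$. Thus $Q$ maps solutions for $f\circ Q$ to solutions for $f$. Since $Q$ is also open, it suffices to treat $X=X_0$. We write its points as $(s,(z^i)_{i\ge1})$.

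Let $(I^i)$ list the nondegenerate compact intervals with rational endpoints, each infinitely often. Take $\rho_i$ and $G_i$ from Lemma \ref{L.bar} for $I^i$ and $\eps=2^{-i-2}$. Put
\[
f_0=-\frac s2+\sum_iG_i(s,z^i),\qquad f=\log(1+e^{f_0}).
\]
Then $f$ is positive, Lipschitz, convex and $C^1$, and $-3/4\le\partial_sf_0\le-1/4$. Let $\Omega$ be the set of points such that, for each listed interval $I$, there is $i$ with $I^i=I$ and $\|z^i\|<\rho_i$. This is a $G_\delta$ set containing all points with finitely many nonzero $z^i$, so it is dense. For (b), add to $f$ the indicator function of $D=\{\|z^i\|\le\rho_i\text{ for all }i\}$.

In either case suppose that $u=(s,(z^i))$ is a solution on $[0,T]$, with $u(0)\in\Omega$ in (a). In (b), $u(0)\in D$ by continuity. The subgradient $\xi=-Ju'$ is a positive multiple of $(\partial_sf_0,(\zeta^i))$, where $\zeta^i=\nabla_zG_i+\mu_iJz^i$. Here $\mu_i=0$ in (a). In (b), $\mu_i\ge0$, and $\mu_i=0$ when $\|z^i\|<\rho_i$. In an $\ell_p$-sum, $J^{-1}\xi$ has components $\|\xi\|^{2-q}\|\xi_i\|^{q-2}J^{-1}\xi_i$. Hence $s'>0$ a.e., and
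\[
(z^i)'=-|\partial_sf_0|^{1-q}\,s'\,\|\zeta^i\|^{q-2}J^{-1}\zeta^i .
\]
Choose $i$ with $I^i\subset(s(0),s(T))$ and $\|z^i(0)\|\le\rho_i$. The curve $(s,z^i)$ contradicts Lemma \ref{L.bar}.
\end{proof}

\begin{corollary}
Both conclusions of Theorem \ref{T.Lp} hold in each of the following spaces:
\begin{itemize}
\item[(i)] every infinite-dimensional $L^p(\mu)$ with $1<p<\infty$, $p\neq2$;
\item[(ii)] $W^{k,p}(U)$ and $W_0^{k,p}(U)$, for the same $p$ and nonempty open $U\subset\R^d$, with the norm $(\sum_{|\alpha|\le k}\|D^\alpha u\|_p^p)^{1/p}$;
\item[(iii)] for any $\eps>0$, the space $\ell_2$ with a suitable uniformly convex and uniformly smooth norm that is $(1+\eps)$-equivalent to its usual norm.
\end{itemize}
\end{corollary}
\begin{proof}
In (i) and (ii) choose disjointly supported unit vectors $v_n$, taking test functions in (ii). The map $Qu=(\ip{Jv_n}{u})_n$ has norm at most one into $\ell_p$ by H\"older's inequality, and $(a_n)\mapsto\sum a_nv_n$ is an isometric right inverse. So $Q$ is a metric quotient map onto $\ell_p=\ell_p(\ell_p^3)$. For (iii), use $\ell_2(\ell_r^3)$ with $r\ne2$ close to $2$.
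\end{proof}

\begin{remark}\rm
The necessity part of Theorem \ref{T.char} uses a time-dependent function. For the autonomous problem \eqref{GF} we have proved existence in spaces that are Hilbertian at infinity, and nonexistence in the spaces of Theorem \ref{T.Lp}. We do not decide the autonomous problem in the remaining spaces. \hfill$\Diamond$
\end{remark}

\end{document}
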